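# Global Convergence of Mirror Flow in Wide ReLU Networks: A Phase Transition Between Sparse and Dense Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mirror flow on wide two-layer ReLU classifiers in the mean-field scaling, for separable potentials of asymptotic degree $\alpha$. For every $\alpha\ne2$ and every realizable dataset, we prove that the flow drives the loss to zero from a broad class of random initializations, including the Gaussian. No noise, smoothing or assumption on the trajectory is needed. For gradient flow, which has degree two, the conclusion fails for an initialization in this class.

The two sides of the threshold learn in opposite ways. (1) For $\alpha<2$, which includes the hyperbolic entropy, the data are fitted in a time that vanishes as the width $N$ grows. The initially largest neurons carry the classifier at all times. Their number is at most $N^{1-c}$ under Gaussian initialization, and is bounded in probability under power-law tails. (2) For $\alpha>2$, the data are fitted in bounded time, no set of $o(N)$ neurons matters afterwards, and a constant fraction of the neurons is active in every limit direction. Both results rest on a rigidity theorem: uniformly in the width, the residual cannot move unless the loss decreases.

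## 1 Introduction

Can the geometry of an optimizer decide whether a network uses a few neurons or all of them? Jacobs and Montúfar [9] approach this question through the implicit bias of mirror flow. They derive a balance equation from convex duality and connect the late phase of training to a max-margin problem. For a two-layer network and a potential of degree $\alpha$, that problem penalizes the effective output weights by $\sum_j|\tilde a_j|^{\alpha/2}$. The exponent suggests sparse features for $\alpha<2$ and dense features for $\alpha>2$, and their experiments agree.

Two obstacles separate this picture from a theorem about trained networks. (i) The analysis starts after the flow has separated the data, and a nonconvex flow may never do so. (ii) The KKT conditions do not control the number of active neurons. Up to scaling, a KKT point remains one when zero neurons are added, and also when all neurons are replicated equally often.

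We remove both obstacles for wide two-layer ReLU networks. The mechanism is that a neuron of size $M$ changes direction on the time scale $M^{\alpha-2}$. If $\alpha\neq2$, a random initialization therefore contains groups of neurons that start moving one after another. Whenever training stalls, an untouched group contains a neuron that forces the residual to move. We show that each such move costs a fixed amount of loss, so a bounded number of groups suffices.

For $\alpha>2$, small neurons move first, growth slows as a neuron gets larger, and the load is shared. For $\alpha<2$, the largest neurons move first, and one of them can change the output of an arbitrarily wide network within time $O(M^{\alpha-2})$. The data are then fitted before a typical neuron has moved.

**Main contributions.**

- **Residual rigidity.** The residual is a uniformly continuous function of the loss, with a modulus independent of the width (Theorem 3.2).
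- **Global convergence.** Mirror flow of any degree $\alpha\neq2$ fits every realizable dataset at large width (Theorem 4.1). Degree two is a true exception (Proposition 4.2).
- **Sparse feature learning.** For $\alpha<2$, a vanishing fraction of the neurons, selected by initial magnitude, fits the data in vanishing time. Under power-law tails a bounded number does (Theorem 4.3, Corollary 4.4).
- **Dense feature learning.** For $\alpha>2$, each neuron has an $O(1/N)$ share of every limit direction (Theorem 4.5).

**Related work.**

- **Mirror flow.** Margin characterizations were obtained for linear models in [16, 19] and for homogeneous networks in [9], which extends [13]. Our late-phase estimate is the soft-margin argument of [9, 13] with an offset as in [5]. Global convergence of mirror flow on wide shallow networks is known in the lazy regime [12], where the features do not move.
- **Mean-field convergence.** Chizat and Bach [7] show that the infinite-width gradient flow is optimal if it converges; see also [17, 20]. We borrow their idea that a neuron correlated with a stalled residual must grow. Unconditional guarantees are known with noise [14], or for linearly independent inputs [6]. Boursier and Flammarion [4] show that ReLU networks of arbitrary width can fail under gradient flow and the squared loss. Proposition 4.2 is an elementary example of the same kind.
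- **Sparsity.** Superlinear growth is known to favor neurons with an initial advantage [1]. Sparse structure and incremental learning from small initialization are studied in [3, 11]. Sparsity of global minimizers of nonconvex penalties is proved in [15]. Our results concern the whole trajectory, for arbitrary realizable data and a fixed initialization scale.
- **Rigidity.** Theorem 3.2 is a nonlinear relative of results on products of finitely many projections [2, 10]. Its proof uses Rockafellar's elementary vectors [18].

## 2 Preliminaries

**Neural network and loss.** Let $\sigma(z)=\max\{z,0\}$, and let $\|\cdot\|$ be the Euclidean norm. The network has neurons $\theta_j=(a_j,w_j)\in\mathbb R^{1+d}$, $j\in[N]$. For $J\subseteq[N]$ put

$$f^J(x)=\frac1N\sum_{j\in J}a_j\sigma(w_j\cdot x),\qquad f=f^{[N]}.$$

For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[K]$, the margins, the *residual* and the loss are

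$$q_i=y_if(x_i),\qquad \rho_i=e^{-q_i},\qquad \mathcal L=\sum_i\rho_i .$$

We write $q_{\min}=\min_iq_i$.

**Assumption 2.1** (Data). We have $\|x_i\|\le1$, and some two-layer ReLU network $F$ satisfies $y_iF(x_i)>0$ for all $i$.

The second condition is necessary for fitting the data. It holds for all labels if the inputs are nonzero and pairwise non-parallel, since the functions $w\mapsto\sigma(w\cdot x_i)$ are then linearly independent.

**Mirror potentials.** Let $R(\theta)=\sum_kr(\theta_k)$, summed over all coordinates, with $r\in C^2$ and $r''>0$. Put $h=1/r''$ and $Q(z)=zr'(z)-r(z)$. For a vector $v$, let $Q(v)=\sum_kQ(v_k)$. This is the quantity $R^*(\nabla R(v))$ of [9].

**Assumption 2.2** (Degree $\alpha\ge1$). There are $c,C>0$ such that, for all $z\in\mathbb R$,

$$c(1+|z|)^{2-\alpha}\le h(z)\le C(1+|z|)^{2-\alpha},\qquad z^2/h(z)\le\alpha Q(z).$$

The last inequality is the one in Assumption 4.4 of [9]. Subtracting a constant from $r$, we arrange $Q(0)\ge1$. Since $Q'(z)=z/h(z)$, the function $Q$ is minimal at $0$ and $Q(v)\asymp(1+\|v\|)^\alpha$. Both assumptions are in force throughout.

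*Table 1. Potentials satisfying Assumption 2.2, for any fixed $\lambda>0$.*

| Potential | $r''(z)$ | Degree | Phase |
|---|---|---|---|
| Hyperbolic entropy | $(z^2+\lambda)^{-1/2}$ | $1$ | sparse |
| Smoothed $\ell_p$, $1<p<2$ | $(z^2+\lambda)^{(p-2)/2}$ | $p$ | sparse |
| Euclidean | $1$ | $2$ | can fail to fit |
| Smoothed $\ell_p$, $p>2$ | $(p-1)\lvert z\rvert^{p-2}+\lambda$ | $p$ | dense |

**Mirror flow.** Define the correlation $\Gamma_\rho(w)=\sum_i\rho_iy_i\sigma(w\cdot x_i)$. A *solution* is a locally absolutely continuous curve on $[0,\infty)$ such that, for a.e. $t$, every neuron $(a,w)$ satisfies

$$\dot a=h(a)\,\Gamma_\rho(w),\qquad \dot w_l=h(w_l)\,a\,g_l,\qquad g=\sum_i\rho_iy_is_ix_i, \tag{1}$$

for some $s_i\in\partial\sigma(w\cdot x_i)$. This includes all solutions of the Clarke inclusion $\frac d{dt}\nabla R(\theta)\in-N\partial^\circ\mathcal L(\theta)$. The factor $N$ is the usual mean-field time unit. Solutions need not be unique, and our theorems hold for all of them. A *limit direction* is a limit point of $\theta(t)/\|\theta(t)\|$ as $t\to\infty$.

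The *dissipation* of a neuron is $D=D^a+D^w$, where

$$D^a=h(a)\Gamma_\rho(w)^2,\qquad D^w=a^2\sum_lh(w_l)g_l^2.$$

**Lemma 2.3** (Energy and balance, cf. [9, Lemma 3.1]). *For a.e. $t$ and every neuron, $w\cdot x_i=0$ implies $\dot w\cdot x_i=0$, and*

$$-\dot{\mathcal L}=\frac1N\sum_jD_j,\qquad \frac d{dt}Q(a)=\frac d{dt}Q(w)=a\,\Gamma_\rho(w). \tag{2}$$

*Proof.* An absolutely continuous function has derivative zero a.e. on its zero set. Hence $\frac d{dt}\sigma(w\cdot x_i)=s_i\,\dot w\cdot x_i$ a.e. Now use (1), $Q'(z)=z/h(z)$ and $g\cdot w=\Gamma_\rho(w)$. ∎

Local solutions exist because (1) is an upper semicontinuous inclusion with compact convex values [8]. They are global because the derivative of $\frac1N\sum_jQ(\theta_j)$ is $2\sum_i\rho_iq_i\le2K$.

**Initialization.** Let $m_j=1+\|\theta_j(0)\|$ and $\bar\alpha=\max\{\alpha,4-\alpha\}$. We use the moment bound

$$\frac1N\sum_jm_j^{\bar\alpha}\le A. \tag{3}$$

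For i.i.d. neurons with a finite moment of order $\bar\alpha$, it holds with $A=2\,\mathbb Em_1^{\bar\alpha}$ *with high probability*, meaning with probability tending to one as $N\to\infty$. Under (3) we have $\mathcal L\le\mathcal L_0:=Ke^A$. The residual therefore stays in the compact set

$$\mathcal K=\{\rho\in[0,\infty)^K:\|\rho\|_1\le\mathcal L_0\}.$$

Constants $c,C>0$ may change from line to line. They may depend on the data, the potential, $A$ and the initialization law, but never on $N$, $t$ or the solution.

## 3 Residual rigidity for mirror flow

Neurons that are large relative to the width can change the output very quickly. This might allow the residual to wander while the loss stays almost constant. We rule this out by comparing each neuron's motion with a fixed nearby residual.

**Lemma 3.1** (Comparison). *For every $\rho^\circ\in[0,\infty)^K$ there are $\delta(\rho^\circ)>0$ and $c=c(\rho^\circ)>0$ with the following property. For every neuron and a.e. $t$ with $\|\rho(t)-\rho^\circ\|_1\le\delta(\rho^\circ)$, the quantity $\psi=\Gamma_{\rho^\circ}(w)$ satisfies:*

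1. *$|\psi|\le2\sum_l|g_lw_l|$.*
2. *$0\le a\dot\psi\le2D^w$.*
3. *If $\psi\ne0$, some coordinate $l$ has $|w_l|\ge c|\psi|$ and $a\dot\psi\ge c\,a^2h(w_l)$.*

*Proof sketch.* Since the potential is separable, each coordinate of $a\dot w$ is zero or has the sign of the corresponding coordinate of $g$. So $a\dot w$ is a positive combination of descent directions from a finite list, even while the neuron slides along a kink. On a finite list, nonzero slopes are stable under small changes of $\rho$. See Appendix A. ∎

**Theorem 3.2** (Rigidity). *Let $\alpha\geq1$. For every $A$ and $\delta>0$ there is $\eta>0$ such that, for every width, every solution satisfying (3), and all $t_1\le t_2$,*

$$\mathcal L(t_1)-\mathcal L(t_2)\le\eta\quad\Longrightarrow\quad\|\rho(t_1)-\rho(t_2)\|_1\le\delta .$$

*Proof sketch.* Near $\rho^\circ$, Lemma 3.1 and the balance equation bound the change of $\rho^\circ\cdot q$ by the decrease of the loss. Up to a constant, $\rho^\circ\cdot q+\mathcal L$ is the relative entropy of $\rho^\circ$ with respect to $\rho$. See Appendix B. ∎

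The theorem involves neither the length of the time interval nor the current size of the weights. In particular, the residual converges along every solution, including those of gradient flow.

## 4 Large-width characterization

**Global convergence.** Call a law $\mu_0$ on $\mathbb R^{1+d}$ *admissible* if it has a finite moment of order $\bar\alpha$ and its support contains the cone $\{|a|\ge c_0\|w\|\}$ for some $c_0>0$. Every nondegenerate Gaussian is admissible.

**Theorem 4.1** (Global convergence). *Let $\alpha\ne2$, and draw the neurons i.i.d. from an admissible law. For every $\varepsilon>0$ there is $T$, independent of $N$, such that with high probability every solution satisfies $\mathcal L(T)<\varepsilon$ and $\lim_{t\to\infty}\mathcal L(t)=0$.*

*Proof sketch.* Consider a neuron whose output weight dominates its input weights and has the sign of $\psi$. By Lemma 3.1, it stays correlated with $\rho^\circ$ as long as $\rho$ stays near $\rho^\circ$. It would then blow up if $\alpha<2$, or dissipate unbounded energy if $\alpha>2$. So the residual must move, and by Theorem 3.2 the loss drops by $\eta$. We repeat the argument with neurons of another size that have not yet turned. See Appendix C. ∎

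At degree two, all sizes share one time scale, and the conclusion can fail.

**Proposition 4.2** (Gradient flow). *For $h\equiv1$ there are three data points in $\mathbb R^2$ satisfying Assumption 2.1 and an admissible law such that, with high probability, some solution has $\mathcal L(t)\ge1$ for all $t$.*

*Proof.* See Appendix D. The solution is one in which neurons that are inactive on all inputs stay fixed. ∎

**Sparse feature learning.** Below degree two, the tail of the initialization sets the speed of training. We first give a deterministic statement.

**Theorem 4.3** (Sparse phase). *Let $1\le\alpha<2$. For every $A$ there are $\zeta,\chi,C,M_0>0$ with the following property. Suppose that (3) holds and that, for some $M\ge M_0$, every point of $\mathbb R^{1+d}$ of norm at most $M$ is within distance $\zeta M$ of an initial neuron. Let $J=\{j:m_j>\chi M\}$. Then every solution satisfies:*

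1. *$\mathcal L(t)\le CM^{\alpha-2}/t$ for all $t>0$.*
2. *For $j\notin J$, $\ \sup_t\|\theta_j(t)-\theta_j(0)\|\le Cm_j^{3-\alpha}M^{\alpha-2}$. Hence every limit direction vanishes outside $J$.*
3. *$\sup_t\sup_{\|x\|\le1}|f_t(x)-f_t^J(x)-f_0(x)|\le CM^{\alpha-2}$.*

*Part 1 remains true if the neurons outside $J$ are set to zero before training.*

*Proof sketch.* The argument for Theorem 4.1, run with neurons of size comparable to $M$, separates the data in time $O(M^{\alpha-2})$. Margin monotonicity for the subnetwork $J$ then gives $\int_0^\infty\mathcal L\,dt=O(M^{\alpha-2})$. This is too little forcing to move the other neurons. See Appendix E. ∎

**Corollary 4.4** (Random initialization). *Let $1\le\alpha<2$, and draw the neurons i.i.d. from $\mu_0$.*

*(a) Let $\mu_0=\mathcal N(0,\varsigma^2I)$ and $\tau_N=(\log N)^{-(2-\alpha)/2}$. With high probability, Theorem 4.3 applies with $M=\varsigma\sqrt{\log N}$, and*

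$$|J|\le N^{1-c},\qquad \mathcal L(t)\le C\tau_N/t,\qquad \mathcal L(c\tau_N)=K+o(1).$$

*(b) Let $\mu_0$ have a density comparable to $(1+\|\theta\|)^{-(d+1+\beta)}$ with $\beta>4-\alpha$, such as a multivariate Student law. For every $\delta>0$ there is $k$ such that, for all large $N$, with probability at least $1-\delta$, Theorem 4.3 applies with $M\asymp_\delta N^{1/\beta}$ and*

$$|J|\le k.$$

*If $\mu_0$ is invariant under $a\mapsto-a$, then in both cases $\sup_{\|x\|\le1}|f_0(x)|\to0$ in probability, so $f_t=f_t^J+o(1)$ uniformly in time.*

*Proof.* See Appendix E. ∎

In case (b), an arbitrarily wide network trains into a network of bounded size. The surviving neurons are among those of largest initial norm, and magnitude pruning to $J$ is safe before, during or after training.

In case (a), the fitting time is of exact order $\tau_N$. The empirical distribution of the neurons converges weakly to $\mu_0$ uniformly in time, although the loss tends to zero at every $t>0$. Training therefore cannot be described by a mean-field equation for the limiting distribution.

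Here $\lambda$ is fixed. Lemma 4.10 of [9] suggests shrinking $\lambda$ with the number of parameters to avoid an exponentially slow approach to the max-margin solution. Sparsity of the learned function does not require this.

**Dense feature learning.** Above degree two, no small subnetwork takes over, however long training runs.

**Theorem 4.5** (Dense phase). *Let $\alpha>2$, and draw the neurons i.i.d. from an admissible law. There are $T,C$, independent of $N$, such that with high probability every solution satisfies:*

1. *For all $t\ge T$ and all $J\subseteq[N]$, we have $q_{\min}(t)\ge1$ and*
$$\sup_{\|x\|\le1}|f_t^J(x)|\le C\,(|J|/N)^{1-2/\alpha}\,q_{\min}(t).$$
2. *Every limit direction $\bar\theta$ has $\|\bar\theta_j\|^2\le C/N$ for all $j$. Hence at least $N/(2C)$ neurons have $\|\bar\theta_j\|^2\ge1/(2N)$.*

*Proof sketch.* Theorem 4.1 provides a width-independent normalized margin at time $T$, and this margin persists. Since $Q(\theta_j)$ grows at a rate sublinear in itself, no neuron can outgrow the average by more than a constant factor. See Appendix F. ∎

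Thus an adversary may delete a small constant fraction of the neurons at any time after $T$ without causing a training error.

## 5 Conclusion and future work

For wide two-layer ReLU networks, degree two separates two phases of mirror flow. Both fit every realizable dataset. One does so through a few extreme neurons, and the other through a positive fraction of all neurons.

Our constants come from compactness arguments, so we obtain no explicit bound on the required width or on $k$ in terms of $K$ and $d$. We do not know whether the Gaussian bound $N^{1-c}$ can be improved. Proposition 4.2 does not settle gradient flow from an unconditioned Gaussian. Deeper networks, finite step sizes and the quality of the final margin are not treated here.

## References

[1] Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.

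[2] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26, 1965.

[3] R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

[4] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

[5] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.

[6] Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.

[7] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[8] A. F. Filippov. *Differential Equations with Discontinuous Right-Hand Sides.* Kluwer, 1988.

[9] T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.

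[10] B. Kirchheim, E. Kopecká and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.* 350, 2009.

[11] A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025.

[12] S. Liang and G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. ICLR, 2025.

[13] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[14] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.

[15] J. Nakhleh and R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.

[16] S. Pesme, R.-A. Dragomir and N. Flammarion. Implicit bias of mirror flow on separable data. NeurIPS, 2024.

[17] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

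[18] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.

[19] H. Sun, K. Gatmiry, K. Ahn and N. Azizan. A unified approach to controlling implicit regularization via mirror descent. arXiv:2306.13853, 2023.

[20] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

## A Proof of Lemma 3.1

**Elementary vectors.** An *elementary vector* of a subspace $E\subseteq\mathbb R^d$ is a vector $\xi\in E$ with $\|\xi\|_1=1$ whose support is minimal among nonzero vectors of $E$. There are finitely many. By Rockafellar's theorem [18], every $v\in E$ is a sum $\sum_\xi t_\xi\xi$ over distinct elementary vectors, with $t_\xi>0$ and with $\xi_lv_l>0$ whenever $\xi_l\ne0$. We call this a conformal decomposition. It satisfies

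$$|v_l|=\sum_\xi t_\xi|\xi_l|\quad\text{for all }l. \tag{4}$$

**Choice of constants.** For $I\subseteq[K]$ let $E_I=\{v:v\cdot x_i=0\text{ for all }i\in I\}$. Let $\Xi$ be the finite set of elementary vectors of all the $E_I$. Let $\kappa\le1$ be the smallest nonzero $|\xi_l|$ over $\xi\in\Xi$. For $P\subseteq[K]$ and $\xi\in\Xi$, define the linear form

$$u_{P,\xi}(\rho)=\sum_{i\in P}\rho_iy_i\,x_i\cdot\xi,\qquad |u_{P,\xi}(\rho)|\le\|\rho\|_1.$$

Let $\gamma$ be the smallest nonzero value of $|u_{P,\xi}(\rho^\circ)|$, or $1$ if there is none. Set $\delta(\rho^\circ)=\kappa\gamma/4$. If $\|\rho-\rho^\circ\|_1\le\delta(\rho^\circ)$, each of these forms $u$ satisfies

$$|u(\rho^\circ)|\le2|u(\rho)|,\qquad u(\rho)>0\Rightarrow u(\rho^\circ)\ge0,\qquad u(\rho)\ge\tfrac{\kappa\gamma}2\Rightarrow u(\rho^\circ)\ge\gamma. \tag{5}$$

Indeed, $u(\rho^\circ)$ is either zero or at least $\gamma$ in absolute value, and it differs from $u(\rho)$ by at most $\kappa\gamma/4$.

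Fix a neuron and a time at which (1) and Lemma 2.3 hold. Let $P=\{i:w\cdot x_i>0\}$ and $I=\{i:w\cdot x_i=0\}$, and write $u_\xi=u_{P,\xi}$. For elementary vectors $\xi$ of $E_I$ we have $g\cdot\xi=u_\xi(\rho)$, whatever the values $s_i$ for $i\in I$.

Both $w$ and $v=a\dot w$ lie in $E_I$. Take conformal decompositions $w=\sum t_\xi\xi$ and $v=\sum t'_\xi\xi$ in $E_I$. Then

$$\psi=\sum t_\xi\,u_\xi(\rho^\circ),\qquad a\dot\psi=\sum t'_\xi\,u_\xi(\rho^\circ).$$

**Part 1.** By (5) and (4), $|\psi|\le2\sum t_\xi|g\cdot\xi|\le2\sum_l|g_lw_l|$.

**Part 2.** Since $v_l=a^2h(w_l)g_l$, every $\xi$ in the decomposition of $v$ has

$$g\cdot\xi=\sum_l|g_l\xi_l|>0. \tag{6}$$

By (5), $0\le u_\xi(\rho^\circ)\le2g\cdot\xi$. Summing gives $0\le a\dot\psi\le2g\cdot v=2D^w$.

**Part 3.** Let $\psi\ne0$. Some $\xi$ in the decomposition of $w$ has $t_\xi|u_\xi(\rho^\circ)|\ge|\psi|/|\Xi|$. By (5), $|g\cdot\xi|\ge\gamma/2$. So some $l$ in the support of $\xi$ has $|g_l|\ge\gamma/2$. By (4),

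$$|w_l|\ge\kappa t_\xi\ge\frac{\kappa|\psi|}{|\Xi|\,\|\rho^\circ\|_1}.$$

Every $\xi'$ in the decomposition of $v$ with $\xi'_l\ne0$ has $g\cdot\xi'\ge\kappa\gamma/2$ by (6). Hence $u_{\xi'}(\rho^\circ)\ge\gamma$ by (5). The other terms of $a\dot\psi$ are nonnegative, so

$$a\dot\psi\ge\gamma\sum_{\xi'_l\ne0}t'_{\xi'}\ge\gamma|v_l|\ge\tfrac12\gamma^2a^2h(w_l).\qquad∎$$

## B Proof of Theorem 3.2

Fix $\rho^\circ\in\mathcal K$. In Steps 1 and 2, assume that $\|\rho-\rho^\circ\|_1\le\delta(\rho^\circ)$ throughout $[t_1,t_2]$.

**Step 1: one neuron.** Drop the index $j$. Put $\Phi=a\psi$ and $V=\sum_lw_l^2/h(w_l)$. Lemma 3.1(1) and Cauchy–Schwarz give $|\Phi|\le2\sqrt{VD^w}$. Also $|\dot a|=\sqrt{h(a)D^a}$. Therefore

$$|\dot a|\,|\Phi|\le\sqrt{h(a)V}\,D. \tag{7}$$

By the balance equation, $V\le\alpha Q(w)\le\alpha\big(Q(a)+Q(w(0))\big)\le C(|a|+m)^\alpha$. There are two cases.

- If $|a|\ge m$, then $h(a)V\le Ca^2$. Dividing (7) by $|a|$ gives $|\dot a\psi|\le CD$.
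- If $|a|<m$, then $\|w\|\le Cm$, $|\psi|\le Cm$ and $h(a)V\le Cm^{\max\{2,\alpha\}}$. Multiplying (7) by $|\psi|$ gives $|\Phi|\,|\dot a\psi|\le Cm^{\bar\alpha}D$.

Put $B=m^{\bar\alpha}$. Since $\dot\Phi=\dot a\psi+a\dot\psi$, Lemma 3.1(2) gives in both cases

$$\min\{1,|\Phi|/B\}\,|\dot\Phi|\le CD.$$

Let $\Delta=|\Phi(t_2)-\Phi(t_1)|$ and $\mathcal E=\int_{t_1}^{t_2}D\,dt$. At least half of any interval of length $\Delta$ lies outside $(-\Delta/4,\Delta/4)$. Integration therefore gives $\frac\Delta2\min\{1,\frac\Delta{4B}\}\le C\mathcal E$, and hence

$$\Delta\le C\big(\mathcal E+\sqrt{B\mathcal E}\big).$$

**Step 2: the network.** The average of $\Phi_j$ over $j$ is $\rho^\circ\cdot q$. The average of $\mathcal E_j$ is $\ell:=\mathcal L(t_1)-\mathcal L(t_2)$. By Cauchy–Schwarz and (3),

$$|\rho^\circ\cdot q(t_2)-\rho^\circ\cdot q(t_1)|\le C\big(\ell+\sqrt{A\ell}\big). \tag{8}$$

**Step 3: trapping the residual.** Define

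$$H(\rho)=\sum_i\Big(\rho_i^\circ\log\frac{\rho_i^\circ}{\rho_i}-\rho_i^\circ+\rho_i\Big),$$

where a term with $\rho_i^\circ=0$ equals $\rho_i$. The function $H:\mathcal K\to[0,\infty]$ is continuous and vanishes only at $\rho^\circ$. Along the flow, $H=\rho^\circ\cdot q+\mathcal L+\text{const}$.

Let $\delta'=\min\{\delta/2,\delta(\rho^\circ)\}$. By compactness there is $H_0>0$ such that $H\ge H_0$ wherever $\|\rho-\rho^\circ\|_1\ge\delta'$. Choose $\eta^\circ>0$ with $C(\eta^\circ+\sqrt{A\eta^\circ})<H_0/2$, where $C$ is the constant in (8).

Suppose that $H(\rho(t_1))<H_0/2$ and $\mathcal L(t_1)-\mathcal L(t_2)\le\eta^\circ$. If $\|\rho-\rho^\circ\|_1$ reached $\delta'$ during $[t_1,t_2]$, we could apply (8) up to the first such time. Since $\mathcal L$ is nonincreasing, this would give $H<H_0$ at that time, a contradiction. Thus $\|\rho(t_2)-\rho(t_1)\|_1\le2\delta'\le\delta$.

As $\rho^\circ$ varies, the relatively open sets $\{H<H_0/2\}$ cover $\mathcal K$. Take a finite subcover, and let $\eta$ be the smallest of the corresponding $\eta^\circ$. ∎

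## C Proof of Theorem 4.1

Let $S(t)=\int_0^t\mathcal L$, so that $S(t)\le\mathcal L_0t$. By (2), $|\frac d{dt}Q(\theta_j)|\le C\mathcal L\,Q(\theta_j)^{2/\alpha}$. For $\alpha>2$, integrating gives

$$(1+\|\theta_j(t)\|)^{\alpha-2}\le C\big(m_j^{\alpha-2}+S(t)\big). \tag{9}$$

In the first two lemmas below we assume (3) and fix a cone $\mathcal C=\{|a|\ge c_0\|w\|\}$. The first lemma bounds how long the residual can stall.

**Lemma C.1** (Escape). *Let $\alpha\ne2$ and $\rho^\circ\in\mathcal K\setminus\{0\}$. There are an open ball $U\subset\mathcal C$ and constants $C_*>\tau>0$ with the following property. Let $M\ge1$, and suppose that a fraction at least $\pi>0$ of the neurons starts in $MU$. If $t_1\le\tau M^{\alpha-2}$ and $\|\rho-\rho^\circ\|_1\le\delta(\rho^\circ)$ throughout $[t_1,t_2]$, then*

$$t_2<T(M,\pi):=\begin{cases}C_*M^{\alpha-2},&\alpha<2,\\ e^{C_*/\pi}M^{\alpha-2},&\alpha>2.\end{cases}$$

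*Proof.* Constants in this proof may depend on $\rho^\circ$ and $c_0$.

*Choice of the ball.* By Assumption 2.1, $\sum_i\rho_i^\circ y_iF(x_i)>0$, so $\Gamma_{\rho^\circ}$ is not identically zero. Choose $w^*$ with no zero coordinate and $\Gamma_{\rho^\circ}(w^*)\ne0$. Choose $a^*$ of large absolute value, with the sign of $\Gamma_{\rho^\circ}(w^*)$.

Let $U$ be a small ball about $(a^*,w^*)$, and let $U'$ be the concentric ball of twice the radius. Since $Q(v)\asymp(1+\|v\|)^\alpha$, we can make these choices so that $U'\subset\mathcal C$ and, for all $M\ge1$ and $(a,w)\in MU'$:

- every coordinate has absolute value between $cM$ and $CM$;
- $\operatorname{sign}(a)\,\Gamma_{\rho^\circ}(w)\ge cM$;
- $Q(a)\ge Q(w)+1$.

*The neuron stays correlated.* By (1), the speed of a neuron in $MU'$ is at most $CM^{3-\alpha}$. A neuron starting in $MU$ therefore remains in $MU'$ until time $\tau M^{\alpha-2}$, for a small $\tau>0$.

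By the balance equation, $Q(a)\ge Q(w)+1\ge Q(0)+1$ holds for this neuron at all times. So $a$ is bounded away from zero, its sign is constant, and

$$|a|\ge c(1+\|w\|). \tag{10}$$

By Lemma 3.1(2), $Y=\operatorname{sign}(a)\,\psi$ is nondecreasing on $[t_1,t_2]$, and $Y(t_1)\ge cM$. Hence Lemma 3.1(3) applies at a.e. time in this interval. Let $l$ be the coordinate it provides.

*Case $\alpha<2$.* We have $h(w_l)\ge cY^{2-\alpha}$. Also $|a|\ge cY$, by (10) and $Y\le\mathcal L_0\|w\|$. Thus

$$\dot Y\ge c|a|h(w_l)\ge cY^{3-\alpha}.$$

So the positive function $Y^{\alpha-2}$ decreases at rate at least $c$. Therefore $t_2-t_1\le CY(t_1)^{\alpha-2}\le CM^{\alpha-2}$.

*Case $\alpha>2$.* By (10), $h(w_l)\ge c|a|^{2-\alpha}$ and $|a|\ge c$. Lemma 3.1 and (9) give

$$2D\ge a\dot\psi\ge c|a|^{2-\alpha}\ge\frac c{M^{\alpha-2}+t}.$$

Sum over the neurons starting in $MU$ and integrate the energy identity in (2):

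$$\mathcal L_0\ge c\pi\log\frac{M^{\alpha-2}+t_2}{(1+\tau)M^{\alpha-2}}.$$

In both cases the claim follows for $C_*$ large enough. ∎

The second lemma applies this at a sequence of scales.

**Lemma C.2** (Fitting). *Let $\varepsilon>0$.*

*(a) If $\alpha<2$, there are a finite family $\mathcal U$ of open balls in $\mathcal C$ and a constant $C_*$ with the following property. If $M\ge1$ and $MU$ contains an initial neuron for every $U\in\mathcal U$, then $\mathcal L(C_*M^{\alpha-2})<\varepsilon$.*

*(b) If $\alpha>2$ and the neurons are i.i.d. from an admissible law $\mu_0$ whose support contains $\mathcal C$, there is $T$ such that, with high probability, every solution has $\mathcal L(T)<\varepsilon$.*

*Proof.* We may assume $\varepsilon\le\mathcal L_0$. Cover $\{\rho\in\mathcal K:\|\rho\|_1\ge\varepsilon\}$ by finitely many $\ell_1$-balls with centers $\rho^k$ in this set and radii $\delta(\rho^k)/2$. Let $\delta$ be the smallest radius, and take $\eta$ from Theorem 3.2.

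Let $U_k$ be the ball that Lemma C.1 assigns to $\rho^k$. Use the smallest of the constants $\tau$ and the largest of the constants $C_*$. Fix an integer $n>\mathcal L_0/\eta$.

Suppose that $M\geq1$ and that each $MU_k$ contains a fraction at least $\pi>0$ of the initial neurons. We claim that

$$t\le\tau M^{\alpha-2}\ \text{ and }\ \mathcal L(t)\ge\varepsilon\quad\Longrightarrow\quad\mathcal L(T(M,\pi))<\mathcal L(t)-\eta. \tag{11}$$

Otherwise, Theorem 3.2 keeps the residual within $\delta$ of $\rho(t)$ throughout $[t,T(M,\pi)]$. It then stays within $\delta(\rho^k)$ of a single $\rho^k$, contradicting Lemma C.1.

*(a)* Choose $\vartheta>1$ with $C_*\le\tau\vartheta^{2-\alpha}$. Let $\mathcal U$ consist of the balls $\vartheta^iU_k$ for $0\le i<n$ and all $k$. Put $t_0=0$, and for $1\le i\le n$ put

$$M_i=\vartheta^{n-i}M,\qquad t_i=C_*M_i^{\alpha-2}.$$

Then $t_{i-1}\le\tau M_i^{\alpha-2}$. If $\mathcal L(t_n)\ge\varepsilon$, then (11) with $\pi=1/N$ applies on each interval $[t_{i-1},t_i]$. This gives $\mathcal L(t_n)<\mathcal L_0-n\eta<0$, which is impossible.

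*(b)* Put $t_0=0$. Given $t_{i-1}$, choose $M_i\ge1$ with $t_{i-1}\le\tau M_i^{\alpha-2}$, and set

$$\pi_i=\tfrac12\min_k\mu_0(M_iU_k)>0,\qquad t_i=T(M_i,\pi_i).$$

These choices do not depend on $N$. By the law of large numbers, with high probability each $M_iU_k$, $i\le n$, contains a fraction at least $\pi_i$ of the neurons. Applying (11) as in (a) gives $\mathcal L(t_n)<\varepsilon$. ∎

The third lemma treats the late phase. Put $\Lambda=\log(1/\mathcal L)$, so that $\Lambda\le q_{\min}$. For $J\subseteq[N]$ let $Q_J=\frac1N\sum_{j\in J}Q(\theta_j)$. By (2), $\dot Q_J=2\sum_i\rho_iy_if^J(x_i)$. Hence, at a.e. time at which $|f^{J^c}(x_i)|\le b$ for all $i$,

$$2\mathcal L\,(\Lambda-b)\le\dot Q_J\le2\sum_ie^{-q_i}(q_i+b)\le2Ke^b. \tag{12}$$

**Lemma C.3** (Late phase). *Suppose that $|f^{J^c}(x_i)|\le b$ for all $i$ throughout $[t_0,t_1)$, where $t_1\le\infty$, and that $\Lambda(t_0)\ge b+1$. Let $Q_*=Q_J(t_0)$. Then $Q_J$ is increasing on $[t_0,t_1)$, and there*

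$$\Lambda-b\ge\Big(\frac{Q_J}{Q_*}\Big)^{2/\alpha},\qquad S(t)-S(t_0)\le\frac{Q_*}2\int_1^{Q_J(t)/Q_*}z^{-2/\alpha}\,dz,\qquad \frac d{dt}\frac1{\mathcal L}\ge\frac{4(\Lambda-b)^2}{\alpha Q_J}\ \text{ a.e.} \tag{13}$$

*If $t_1=\infty$, then $\mathcal L\to0$.*

*Proof.* Since $\Lambda$ is nondecreasing, (12) gives $\dot Q_J>0$. Cauchy–Schwarz over the coordinates of the neurons in $J$, together with Assumption 2.2, gives

$$\dot Q_J^2=\Big(\frac1N\sum\frac{\theta_k\dot\theta_k}{h(\theta_k)}\Big)^2\le\alpha Q_J\cdot\frac1N\sum_{j\in J}D_j\le\alpha Q_J\,(-\dot{\mathcal L}).$$

Applying the lower bound in (12) to both factors $\dot Q_J$ yields the third inequality in (13). Applying it to one factor yields

$$\dot\Lambda\ge\frac2\alpha(\Lambda-b)\frac{\dot Q_J}{Q_J},$$

which integrates to the first. Then (12) gives $\mathcal L\le\frac12\dot Q_J(Q_J/Q_*)^{-2/\alpha}$, which integrates to the second.

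Finally, let $t_1=\infty$. If $\Lambda$ were bounded, the first inequality would bound $Q_J$. The third would then force $1/\mathcal L\to\infty$, a contradiction. ∎

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1/e$. Take $\mathcal C$ inside the support of the initialization law. For $\alpha<2$, each ball of $\mathcal U$ contains an initial neuron with high probability, so Lemma C.2(a) applies with $M=1$. For $\alpha>2$, apply Lemma C.2(b). In both cases $\mathcal L(T)<\varepsilon$ for some $T$ independent of $N$. Lemma C.3 with $J=[N]$ and $b=0$ gives $\mathcal L\to0$. ∎

## D Proof of Proposition 4.2

Take $x_1=(1,0)$ and $x_2=(0,1)$ with label $+1$, and $x_3=(\frac18,\frac18)$ with label $-1$. These inputs are pairwise non-parallel. Let $\mu_0$ be $\mathcal N(0,\varsigma^2I)$ conditioned on $|a|\ge2\|w\|$. This law is admissible.

Let $W=\frac1N\sum_j\|\theta_j\|^2$. Then $|q_i|\le W/2$ and $\dot W\le2\mathcal LW$. For small enough $\varsigma$, with high probability $W\le1$ on $[0,4]$. Hence $\rho_i\in[\frac12,2]$ on that interval.

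By the balance equation, each neuron has $a^2-\|w\|^2\ge3\|w(0)\|^2$ at all times. So the sign of $a$ is constant and $|a|\ge\|w(0)\|$. For a neuron with $a<0$, at a.e. time in $[0,4]$ with $w_l>0$,

$$\dot w_l=-|a|\big(\rho_l-\rho_3s_3/8\big)\le-\|w(0)\|/4 .$$

At time $4$, every such neuron therefore has $w\cdot x_i\le0$ for all $i$.

From then on, keeping these neurons fixed satisfies (1) with all $s_i=0$. Continue the other neurons by any solution. They have $a>0$, so $f(x_3)\ge0$ and $\mathcal L\ge1$ for $t\ge4$. By monotonicity, $\mathcal L\ge1$ for all $t$. ∎

## E Proofs of Theorem 4.3 and Corollary 4.4

Put $\nu=2-\alpha>0$, so that $\bar\alpha=2+\nu$.

**Lemma E.1** (Freezing). *There is $C_0$ such that, whenever $C_0m_j^\nu S(t)\le1$,*

$$\|\theta_j(t)-\theta_j(0)\|\le C_0m_j^{1+\nu}S(t).$$

*In that case $a_j\sigma(w_j\cdot x)$ has changed by at most $3C_0m_j^{2+\nu}S(t)$ for all $\|x\|\le1$.*

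*Proof.* By (1), $\|\dot\theta_j\|\le C\mathcal L(1+\|\theta_j\|)^{1+\nu}$. While the displacement is at most $m_j$, the speed is therefore at most $C_0\mathcal Lm_j^{1+\nu}$. Under the hypothesis, the displacement cannot reach $m_j$ before time $t$, which proves the first bound. The output changes by at most

$$|a_j(t)-a_j(0)|\,\|w_j(t)\|+|a_j(0)|\,\|w_j(t)-w_j(0)\|\le3m_j\|\theta_j(t)-\theta_j(0)\|.\qquad∎$$

*Proof of Theorem 4.3.* We prove parts 1–3 under the weaker hypothesis with $2\zeta$ in place of $\zeta$.

**Separating the data.** Let $b=A+1$. Take $\mathcal U$ from Lemma C.2(a), with $\varepsilon=e^{-b-1}$ and $c_0=1$. Let $R_0\ge1$ bound the norms of the centers of these balls, and let $r_0$ be their smallest radius. Choose $\zeta$ with $2\zeta<r_0/R_0$.

Each ball $(M/R_0)U$ then contains an initial neuron. For $M\ge R_0$ we obtain $\Lambda(t_0)\ge b+1$ at a time $t_0=C_1M^{-\nu}$.

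**Bounding the total forcing.** Define

$$C_2=1+2Ke^bC_1,\qquad C_3=1+\mathcal L_0C_1+\frac{\alpha C_2}{2\nu}.$$

Choose $\chi\le\zeta$ with $C_0\chi^\nu C_3\le1$. Let $t_1\in(t_0,\infty]$ be the first time at which $S=C_3M^{-\nu}$.

Before $t_1$, Lemma E.1 applies to every $j\notin J$. With (3), it gives

$$\sup_{\|x\|\le1}|f_t^{J^c}(x)-f_0^{J^c}(x)|\le3C_0AC_3M^{-\nu}. \tag{14}$$

Since $|f_0^{J^c}|\le A$ on the unit ball, we have $|f_t^{J^c}(x_i)|\le b$ on $[0,t_1)$ once $M_0$ is large. Since $\bar\alpha-\alpha=2\nu$, for large $M_0$ we also have

$$Q_J(0)\le\frac CN\sum_{j\in J}m_j^\alpha\le CA(\chi M)^{-2\nu}\le M^{-\nu}.$$

The upper bound in (12) now gives $Q_*=Q_J(t_0)\le C_2M^{-\nu}$. Apply Lemma C.3 and use $\int_1^\infty z^{-2/\alpha}dz=\alpha/\nu$. For all $t<t_1$,

$$S(t)\le\mathcal L_0t_0+\frac{\alpha Q_*}{2\nu}\le(C_3-1)M^{-\nu}.$$

By continuity, $t_1=\infty$.

**Conclusions.** By (13), $(\Lambda-b)^2\ge Q_J/Q_*$, and so $\frac d{dt}\frac1{\mathcal L}\ge1/Q_*$ after $t_0$. Hence $\mathcal L(t)\le2Q_*/t$ for $t\ge2t_0$. For $t\le2t_0$ we have $\mathcal L(t)\le2\mathcal L_0t_0/t$. This proves part 1.

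Part 2 follows from Lemma E.1, since $\mathcal L\to0$ forces $\|\theta(t)\|\to\infty$. Part 3 follows from (14) and the bound

$$|f_0^J(x)|\le\frac1N\sum_{j\in J}m_j^2\le A(\chi M)^{-\nu}\qquad(\|x\|\le1).$$

Finally, setting the neurons outside $J$ to zero preserves (3) and moves each neuron by at most $\chi M\le\zeta M$. The weaker hypothesis therefore holds for the pruned initialization. Zero neurons stay zero, because $\|\dot\theta_j\|\le C\|\theta_j\|$ near the origin. ∎

*Proof of Corollary 4.4.* Fix a finite $(\zeta/2)$-net of the unit ball. The covering hypothesis of Theorem 4.3 holds if, for each point $v$ of this net, the ball of radius $\zeta M/2$ about $Mv$ contains an initial neuron.

If $\mu_0$ is invariant under $a\mapsto-a$, then $f_0(x)\to0$ for each $x$ by the law of large numbers. Under (3), $f_0$ is $A$-Lipschitz, so the convergence is uniform on the unit ball.

*(a)* For large $N$, each of the finitely many balls has probability at least

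$$c\exp\big(-(M+1)^2/(2\varsigma^2)\big)\ge N^{-2/3}.$$

So all are occupied with high probability. The Gaussian tail bound gives $\mathbb E|J|\le CN^{1-\chi^2/16}$. By Markov's inequality, $|J|\le N^{1-\chi^2/32}$ with high probability.

With high probability we also have $\max_jm_j\le C\sqrt{\log N}$. For small $c$, Lemma E.1 then applies to every neuron at time $c\tau_N$. It gives $f_{c\tau_N}=f_0+O(\tau_N)$ on the unit ball, so $\mathcal L(c\tau_N)=K+o(1)$.

*(b)* The moment of order $\bar\alpha$ is finite because $\beta>4-\alpha$. Take $M=(N/u)^{1/\beta}$ for a constant $u$. For large $N$, each ball has probability at least $cM^{-\beta}=cu/N$. So the probability that some ball is empty is at most $Ce^{-cu}$. Also $\mathbb E|J|\le CNM^{-\beta}=Cu$. Choose $u$ with $Ce^{-cu}\le\delta/3$, and then $k$ with $Cu/k\le\delta/3$. Markov's inequality completes the proof. ∎

## F Proof of Theorem 4.5

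By Theorem 4.1 there is $T$, independent of $N$, such that with high probability (3) holds and every solution has $\Lambda(T)\ge1$. Apply Lemma C.3 with $J=[N]$, $b=0$ and $t_0=T$. By (12), $Q_*\le CA+2KT$. For $t\ge T$, the first two inequalities in (13) give

$$S(t)\le\mathcal L_0T+CQ_*\Big(\frac{Q_{[N]}(t)}{Q_*}\Big)^{1-2/\alpha}\le C\Lambda(t)^{(\alpha-2)/2}.$$

Insert this in (9) and use $1\le\Lambda\le q_{\min}$. For all $j$ and all $t\ge T$,

$$\|\theta_j(t)\|^2\le C\big(m_j^2+q_{\min}(t)\big). \tag{15}$$

For any $J\subseteq[N]$ and $\|x\|\le1$, (15), Hölder's inequality and (3) give

$$|f_t^J(x)|\le Cq_{\min}(t)\,\frac1N\sum_{j\in J}m_j^2\le Cq_{\min}(t)\,A^{2/\alpha}(|J|/N)^{1-2/\alpha}.$$

This proves part 1.

Next, $\|\theta(t)\|^2\ge2\sum_j|a_j|\,\|w_j\|\ge2Nq_{\min}(t)$, and $q_{\min}(t)\to\infty$. Dividing (15) by $\|\theta(t)\|^2$ and letting $t\to\infty$ gives $\|\bar\theta_j\|^2\le C/N$ for every limit direction $\bar\theta$.

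The neurons with $\|\bar\theta_j\|^2<1/(2N)$ contribute less than $\frac12$ to $\|\bar\theta\|^2=1$. Each remaining neuron contributes at most $C/N$, so at least $N/(2C)$ remain. This proves part 2. ∎
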